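# The number of RLT levels needed for graph partitioning on strongly regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, E.-Nagy, Sotirov and Truetsch used level two of the *reformulation-linearization technique* (RLT), with added semidefinite constraints, to improve the Karisch-Rendl bound for partitioning some strongly regular graphs. We determine the worst-case exponent of the level that this method needs for minimum $k$-section, with $k$ fixed, on primitive strongly regular graphs with $n$ vertices. For every $\alpha<1/2$ there are infinitely many such graphs on which level $n^\alpha$ misses the optimum by a constant factor, depending on $k$ and $\alpha$, even with all sum-of-squares constraints added. Conversely, level $O(n^{1/2-\varepsilon/4})$ always has relative error at most $\varepsilon$. If the graph is also edge-transitive, a level depending only on $k$ and $\varepsilon$ suffices.

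**Keywords:** reformulation-linearization technique, Lasserre hierarchy, quadratic assignment problem, strongly regular graph, Steiner system.

**AMS subject classification:** 90C22, 90C27, 05E30

## 1 Introduction

The RLT of Sherali and Adams [23] strengthens a 0-1 program by multiplying its constraints and linearizing the products. De Klerk, E.-Nagy, Sotirov and Truetsch [15] added semidefinite programming (SDP) constraints to its second level for the quadratic assignment problem (QAP), and solved the resulting relaxation for highly symmetric data. For some $k$-section problems on the Higman-Sims and Cameron graphs, they improved on the first level, which is the bound of Karisch and Rendl [12].

Both graphs are strongly regular, so that the first level has a closed form. Van Dam and Sotirov [6] showed that triangle inequalities do not improve the basic SDP bound on such graphs, except possibly for the pentagon. This raises the question of how much the higher RLT levels can achieve on this class.

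In this paper we answer the question asymptotically for minimum $k$-section, with $k$ fixed, on primitive strongly regular graphs with $n$ vertices.

- For every $\alpha<1/2$, a constant relative error can persist up to level $n^\alpha$, even in the sum-of-squares hierarchy (Theorem 11).
- For $k=2$ and $\alpha<1/4$, these levels may close an arbitrarily small fraction of the gap left by the Karisch-Rendl bound (Theorem 12).
- The exponent $1/2$ is best possible: level $O(n^{1/2-\varepsilon/4})$ has relative error at most $\varepsilon$. For edge-transitive graphs a bounded level suffices (Theorem 15).

Group symmetry therefore affects the rate of convergence of the hierarchy as well as the cost of solving it. Our hard instances are block graphs of random Steiner systems. They are large, and they give no new numerical bounds for the two graphs in [15].

**Scope and organization of this paper**

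Section 2 defines the relaxations and discusses earlier work, and Section 3 collects background material. Section 4 establishes a gap for an optimization problem on a single block. We construct the Steiner systems in Section 5 and transfer the gap to their block graphs in Section 6. The upper bounds are in Section 7.

## 2 RLT cuts for the minimum $k$-section problem

Let $G=(V,E)$ have $n$ vertices. Throughout, $k\ge2$ is fixed and divides $n$. A *$k$-section* is a colouring of $V$ with $k$ classes of equal size, and $\mathrm{opt}$ is the least number of edges between different classes.

The QAP formulation assigns vertices $u$ to positions $j\in[n]=\{1,\dots,n\}$. Each position has a colour $c(j)$, each colour occurs $n/k$ times, and the objective is
$$f(x)=\sum_{uw\in E}\ \sum_{c(j)\ne c(l)}x_{uj}x_{wl}.$$

At level $t\ge1$ we minimize $L(f)$ over linear functionals $L$ on polynomials of degree at most $t+1$. We require that $L(1)=1$, that $L$ vanishes on the multiples of
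$$\sum_u x_{uj}-1,\qquad \sum_j x_{uj}-1,\qquad x_{uj}^2-x_{uj},$$
and that $L(zp^2)\ge0$ for monomials $z$, all within the degree bound. The optimal value is denoted by $\mathrm{rlt}_t$ if $p$ is restricted to constants, by $\mathrm{sdp}_t$ if $\deg p\le1$, and by $\mathrm{sos}_t$ if $p$ is arbitrary. Thus
$$\mathrm{rlt}_t\le\mathrm{sdp}_t\le\mathrm{sos}_t\le\mathrm{opt}.$$
Here $\mathrm{sdp}_1$ is the Karisch-Rendl bound, and $\mathrm{sdp}_2$ is the bound $(QAP_{SDP+RLT-2})$ of [15].

We identify the colours with the vertices $e_1,\dots,e_k$ of the standard simplex $\Delta\subset\mathbb R^k$, whose barycenter is $\bar e$. Put $y_{uc}=\sum_{c(j)=c}x_{uj}$. If $L$ is feasible for $\mathrm{rlt}_t$, the numbers $L(\prod_{u\in U}y_{u,c_u})$ define consistent *local distributions* of colours $(Y_u)_{u\in U}$ for $|U|\le t+1$. They satisfy $L(f)=\sum_{uw\in E}\Pr(Y_u\ne Y_w)$. The assignment constraints give
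$$\frac1n\sum_{u\in V}\mathbb E[Y_u\mid\mathcal E]=\bar e \tag{1}$$
for every event $\mathcal E$ of positive probability determined by at most $t$ vertices. In particular, $\mathrm{rlt}_n=\mathrm{opt}$.

If $G$ is $\kappa$-regular with second eigenvalue $r$, then
$$\mathrm{eig}:=\Big(1-\frac1k\Big)\frac{n(\kappa-r)}2\le\mathrm{sdp}_1\le\mathrm{opt}\le\Big(1-\frac1k\Big)\frac{n\kappa}2\cdot\frac n{n-1}. \tag{2}$$
For the first inequality, the matrix with entries $\mathbb E\langle Y_u-\bar e,Y_w-\bar e\rangle$ is positive semidefinite, with zero row sums and trace $n(1-1/k)$. Its inner product with the Laplacian is $2L(f)$. The last inequality comes from a random $k$-section.

### 2.1 Related results on semidefinite programming relaxations

For general graphs, sum-of-squares gaps are known for balanced separators (Guruswami, Sinop and Zhou [10]) and for bisection (Kothari, O'Donnell and Schramm [17]). These gaps are larger than ours and hold at linear levels, but they use gadget graphs. By Theorem 15, constant gaps at linear levels cannot occur on primitive strongly regular graphs.

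The methods of [3, 9] bound the required Lasserre level in terms of the number of large eigenvalues, which is of order $\sqrt n$ for our graphs. Lemma 13 obtains a smaller exponent using linear constraints only.

Our lower bounds build on the work of Kothari, Mori, O'Donnell and Witmer [16] on random constraint satisfaction. Other borrowed ideas are credited where they are used.

## 3 Background on strongly regular graphs and Steiner systems

A strongly regular graph is *primitive* if it and its complement are connected. Its valency $\kappa$ and restricted eigenvalues $r>0>s$ then satisfy $r|s|<\kappa$. If $n/k>\kappa$, the formula in [15, Theorem 24] simplifies to $\mathrm{sdp}_1=\mathrm{eig}$.

A Steiner system $S(2,q,v)$ is a family of $q$-subsets (*blocks*) of $[v]$ that covers each pair of points exactly once. Each point lies in $\rho=(v-1)/(q-1)$ blocks, and there are $n=v\rho/q$ blocks. In its *Steiner graph*, two blocks are adjacent if they meet. For $v>q^2$ this graph is primitive strongly regular, with
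$$\kappa=q(\rho-1),\qquad r=\rho-q-1,\qquad s=-q.$$
We normalize cut values by $N=v\rho^2/2$, so that
$$\frac{\mathrm{eig}}N=\Big(1-\frac1k\Big)\Big(1-\frac1q\Big)\frac v{v-1}\ge\frac14. \tag{3}$$

We will use three known theorems.

**Theorem 1** (Sims, Neumaier [19]). *For fixed $q$, all but finitely many primitive strongly regular graphs with $s\ge-q$ are Steiner graphs with block size at most $q$, or Latin square graphs (point graphs of nets) with at most $q$ parallel classes.*

**Theorem 2** (Keevash [14]; in this form [8, Theorem 1.4]). *Let $q\ge3$, $0<p\le1$ and $h=4\binom{q+2}2$. There is a $c>0$ such that the following holds for large $v$. Suppose that, in a graph on $v$ vertices, every set $S$ of at most $h$ vertices has $(1\pm c)p^{|S|}v$ common neighbours. If all degrees are divisible by $q-1$ and the number of edges by $\binom q2$, then the edges decompose into $q$-cliques.*

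**Theorem 3** (from the classification in [4], completed in [22]). *If an $S(2,q,v)$ with $q\ge3$ and $v>q^3$ has a flag-transitive automorphism group $\Gamma$, then it consists of the lines of a Desarguesian projective or affine space, or $\Gamma\le A\Gamma L(1,v)$.*

For a colouring $Y$ of the blocks and a labelling $X:[v]\to\Delta$ of the points, define
$$\mathrm{cost}(X,Y)=\frac1{nq}\sum_B\sum_{i\in B}\|X_i-Y_B\|^2.$$
Let $\mathrm{cut}(Y)$ count the edges of the Steiner graph between different colours.

**Lemma 4.** *If $a_i=\rho^{-1}\sum_{B\ni i}Y_B$, then*
$$\mathrm{cost}(X,Y)=\frac{\mathrm{cut}(Y)}N+\frac1v\sum_i\|X_i-a_i\|^2.$$
*Recolouring a fraction $\eta$ of the blocks changes both $\mathrm{cost}(X,Y)$ and $\mathrm{cut}(Y)/N$ by at most $2\eta$.*

*Proof.* The blocks through $i$ span $\rho^2(1-\|a_i\|^2)/2$ cut edges. The average of $\|X_i-Y_B\|^2$ over these blocks is $1-\|a_i\|^2+\|X_i-a_i\|^2$. This gives the identity. The second claim holds because each term of the cost lies in $[0,2]$ and $\mathrm{cut}(Y)/N=\min_X\mathrm{cost}(X,Y)$. ∎

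Finally, a square-integrable function on a product probability space has an orthogonal decomposition $g=\sum_Ug_U$. The component $g_U$, of *order* $|U|$, depends only on the coordinates in $U$ and integrates to zero in each of them. A probability density with respect to $\mu^q$ has all its $\tau$-dimensional marginals equal to $\mu^\tau$ if and only if its components of orders $1,\dots,\tau$ vanish.

## 4 Reduction to a single block

**Definition 5.** Let $1\le\tau\le q$. A *$\tau$-model* is a random tuple $(X_1,\dots,X_q,Y)$ such that $Y$ is a uniform colour, the $X_j\in\Delta$ have a common law, and any $\tau$ of the $X_j$ are independent. Its *cost* is $q^{-1}\sum_j\mathbb E\|X_j-Y\|^2$. The least cost of a $\tau$-model is denoted by $c_\tau$.

The minimum exists by weak compactness. In Section 6, $c_q$ will bound the optimum from below, and $c_\tau$ will bound the relaxation from above.

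An optimal $q$-model may be taken invariant under permutations of the $X_j$. It then satisfies
$$X_j=\mathbb E[Y\mid X_j], \tag{4}$$
since otherwise replacing the $X_j$ by these conditional expectations would lower the cost. Applying the same two operations to independent uniform colours $X_j$, with $Y=X_1$, shows that $c_q<1-1/k$. Hence the common law in an optimal model is not a point mass.

**Lemma 6.** *If $\tau+1>\ln k$ and $q\ge k(\tau+1)$, then $c_\tau<c_q$.*

*Proof.* Take an optimal $q$-model as above, with common law $\mu$. For $x\in\Delta^q$ with mean $\bar x$, and $b\in\mathbb R^k$ with sum zero, put $H_b(x)=\max_c(\bar x_c+b_c)$. Suppose that $(X_1,\dots,X_q)$ has a law $\nu$ with one-dimensional marginals $\mu$. By transportation duality, the least cost over all couplings with a uniform $Y$ is
$$1+\int\|z\|^2\,d\mu(z)-2\min_b\int H_b\,d\nu. \tag{5}$$
All minimizers lie in the compact set where $\max_cb_c\le1$.

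Let $\mathcal M$ be the compact convex set of minimizers for $\nu=\mu^q$. For $b\in\mathcal M$, complementary slackness gives
$$H_b(X)=\langle\bar X+b,Y\rangle\quad\text{almost surely}. \tag{6}$$
Thus $b\mapsto H_b\in L^2(\mu^q)$ is affine on $\mathcal M$. Let $h_b$ be the sum of the components of $H_b$ of order greater than $\tau$.

*Case 1: $h_b\ne0$ for all $b\in\mathcal M$.* Let $h$ have least norm in the compact convex set $\{h_b:b\in\mathcal M\}$. It is bounded, and $\langle H_b,h\rangle\ge\|h\|^2>0$ on $\mathcal M$. For small $\eta>0$, the law $(1+\eta h)\mu^q$ is $\tau$-wise independent with marginals $\mu$.

Passing to this law increases $\int H_b$ by at least $\eta\|h\|^2/2$ on a fixed neighbourhood of $\mathcal M$. Outside this neighbourhood, $\int H_b\,d\mu^q$ exceeds its minimum by a positive constant, and the change is $O(\eta)$. So (5) decreases strictly.

*Case 2: $h_b=0$ for some $b\in\mathcal M$.* For $z\in\operatorname{supp}\mu$, let $\lambda(z)=\max_c(z_c+b_c)$, and let $J(z)$ be the set of maximizing indices. We first show that $J_*:=\bigcap_zJ(z)$ is nonempty.

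Otherwise, choose $z^{(c)}\in\operatorname{supp}\mu$ with $c\notin J(z^{(c)})$ for each $c$. By continuity, $h_b$ vanishes on all of $(\operatorname{supp}\mu)^q$. By symmetry, the value of $H_b$ at a tuple made of $n_c$ copies of each $z^{(c)}$ is therefore a polynomial $P(n_1,\dots,n_k)$ of degree at most $\tau$.

Each $\ell_c=\bar x_c+b_c$ is affine in these variables. The product $\prod_c(P-\ell_c)$ has degree at most $k\tau\le q$, and it vanishes at all nonnegative integer points of the hyperplane $\sum_cn_c=q$. It therefore vanishes on the hyperplane, and so does one factor $P-\ell_c$. Taking $n_c=q$ gives $c\in J(z^{(c)})$, a contradiction.

Write $J(x)=\bigcap_jJ(x_j)$, and call a model with labels in $\operatorname{supp}\mu$ *compliant* if $Y\in\{e_c:c\in J(X)\}$ almost surely. Since $J_*\ne\emptyset$, we have $H_b(x)=q^{-1}\sum_j\lambda(x_j)$. By (6), our optimal model is compliant.

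By (4), almost every $z$ thus has $z_c=0$ outside $J(z)$, while $z_c=\lambda(z)-b_c$ on $J(z)$. As $\sum_cz_c=1$, the set $J(z)$ determines $z$. So $\mu$ has finite support, and $\lambda(z)=\langle z,z+b\rangle$ on it. Consequently, every compliant model with common law $\mu'$ has cost
$$1+\int\big(\|z\|^2-2\lambda(z)\big)\,d\mu'=1+\|b\|^2-\int\|z+b\|^2\,d\mu'. \tag{7}$$

Compliance gives $\Pr(c\in J(X_1))^q\ge1/k$, so that $\Pr(c\notin J(X_1))\le(\ln k)/q<1/k$. Hence some atom $z^0$ has $J(z^0)=[k]$, which means $z^0+b=\bar e$. Any other atom $z^1$ has $\|z^1+b\|>\|\bar e\|$. Obtain $\mu'$ by moving mass $\eta/q$ from $z^0$ to $z^1$. By (7), it suffices to find a compliant $\tau$-model with common law $\mu'$.

By Hall's theorem, a law $\nu$ on $(\operatorname{supp}\mu)^q$ has a compliant coupling with a uniform $Y$ if and only if
$$\nu\{x:J(x)\cap Q\ne\emptyset\}\ge|Q|/k\qquad(Q\subseteq[k]). \tag{8}$$
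This holds for $\mu^q$. It holds for every $\nu$ if $Q$ is empty or meets $J_*$.

Choose a $k$-tuple $\mathbf z$ of atoms whose sets $J$ intersect in $J_*$, and let $\mathbf o$ be the $k$-tuple $(z^0,\dots,z^0)$. With brackets denoting point masses, put
$$\psi=([\mathbf o]-[\mathbf z])^{\otimes(\tau+1)}\otimes[z^0]^{\otimes(q-k(\tau+1))}.$$
Any $\tau$ coordinates miss one of the first $\tau+1$ factors, so all $\tau$-dimensional marginals of $\psi$ vanish. For nonempty $Q$ disjoint from $J_*$, the event in (8) has $\psi$-measure $1$, because only the all-$z^0$ tuple contributes.

For small $\eta$, therefore, $\nu=(\mu')^q+\eta\psi$ is a $\tau$-wise independent probability law. It satisfies (8), since $(\mu')^q$ and $\mu^q$ differ by at most $\eta$ on any event. ∎

For bisection we also have explicit estimates.

**Lemma 7.** *If $k=2$ and $q\ge16$ is a power of $4$, then*
$$c_q\ge\frac12\Big(1-\frac{2(\sqrt2-1)}q\Big),\qquad c_5\le\frac12\Big(1-\frac{(1-2/q)^2}q\Big).$$

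*Proof.* Identify $\Delta$ with $[-1,1]$, which doubles squared distances. By (4), a symmetric optimal $q$-model has cost $(1-\mathbb EX_1^2)/2$. Split the $X_j$ into halves $U,U'$. Then $F(U,U')=\Pr(Y=1\mid U,U')$ is a symmetric kernel with values in $[0,1]$ and mean $1/2$.

For every such kernel, the theorem of Ahlswede and Katona [1] gives $\mathbb E\big[\mathbb E[F\mid U]^2\big]\le2^{-3/2}$; see [21] for the kernel version. By Bessel's inequality,
$$\frac q2\,\mathbb EX_1^2\le\mathbb E\big[\mathbb E[Y\mid U]^2\big]\le\sqrt2-1.$$

For the second bound we use the Kerdock code of length $q$ [18, Chapter 15]. It is closed under complementation and has dual distance $6$. Of its $q^2$ words, $q(q-2)$ have weight $(q\pm\sqrt q)/2$.

Let $\omega\in\{\pm1\}^q$ be a uniform codeword. Its coordinates are $5$-wise independent, and $S=\sum_j\omega_j$ satisfies $\mathbb E|S|\ge(1-2/q)\sqrt q$. Take $Y=\operatorname{sign}S$, with ties broken by a fair coin, and $X_j=a\omega_j$ with $a=\mathbb E|S|/q$. This model has cost $(1-a^2)/2$. ∎

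## 5 Construction of the Steiner systems

Fix integers $4\le\tau<q$, a number $0<\eta<1$, and
$$\sigma=\frac{\tau+1}2,\qquad 0<\gamma<1-\frac1{\sigma-1},\qquad R=v^\gamma.$$
Asymptotic notation refers to $v\to\infty$ with all other parameters fixed. For a family $\mathcal P$ of blocks and $A\subseteq[v]$, put
$$\delta(A)=|A|-\sum_{B\in\mathcal P}\max\{0,|A\cap B|-\sigma\}.$$
This function is submodular; it is a predimension in the style of Hrushovski [11]. Call $A$ *closed* if $|A|\le R/2$ and $\delta(A')>\delta(A)$ for all $A'\supsetneq A$ with $|A'|\le R$.

**Lemma 8.** *There is a $\zeta\in(0,1)$ such that, for all large $v\equiv1\pmod{q(q-1)}$, some $S(2,q,v)$ with ordered blocks has a subfamily $\mathcal P$ of at least $(1-\eta)n$ blocks with the following properties.*

*(a) Uniformly over $W_1,\dots,W_q\subseteq[v]$, the fraction of $\mathcal P$ in $W_1\times\dots\times W_q$ is $\prod_j(|W_j|/v)+o(1)$.*

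*(b) $\delta(A)\ge\zeta|A|$ whenever $|A|\le R$.*

*(c) All but $o(n^2)$ pairs of blocks of $\mathcal P$ are disjoint and have a closed union.*

*Proof.* As in [14], we complete a random greedy packing. Starting from $G_0=K_v$, obtain $G_{l+1}$ by deleting the edges of a uniformly random ordered $q$-clique of $G_l$. Do this for $\lceil(1-\eta)n\rceil$ steps, and let $\mathcal P$ consist of the chosen cliques.

Put $p_l=1-l/n$ and take $h$ from Theorem 2. For $1\le|S|\le h$, let $Z_l(S)$ be the number of common neighbours of $S$ in $G_l$, divided by $p_l^{|S|}v$. Let $\beta_l=\max_S|Z_l(S)-1|$, and stop early if $\beta_l>v^{-1/4}$.

Until then, all edges lie in the same number of $q$-cliques up to a factor $1+O(\beta_l)$. So a given edge is deleted with probability $(1+O(\beta_l))/(np_l)$, and two given edges are both deleted with probability $O(v^{-3})$. Since
$$(p_{l+1}/p_l)^{|S|}=1-|S|/(np_l)+O(n^{-2}),$$
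the conditional mean of $Z_{l+1}(S)-Z_l(S)$ is $O((\beta_l+1/v)/n)$.

This increment is always $O(1/v)$. It is $O(1/n)$ unless the clique meets $S$, which has probability $O(1/v)$. The conditional variances therefore sum to $O(1/v)$. By Freedman's inequality [7] and a union bound, with high probability the martingale parts of all $Z_l(S)$ stay within $v^{-1/3}$ of zero. In that case
$$\beta_l\le O(v^{-1/3})+O(1/n)\sum_{j<l}\beta_j,$$
so $\beta_l=O(v^{-1/3})$ by Gronwall's inequality. The process then does not stop early. Deleting cliques preserves the divisibility conditions, so Theorem 2 with $p=\eta$ completes $\mathcal P$ to a Steiner system. We show that (a)–(c) also hold with high probability.

(a) The degree and codegree estimates make $G_l$ quasirandom [5]. By the counting lemma, it has $p_l^{\binom q2}\prod_j|W_j|+o(v^q)$ ordered cliques in $W_1\times\dots\times W_q$. Each step thus lands in this set with conditional probability $\prod_j(|W_j|/v)+o(1)$. By Azuma's inequality, a further deviation of $v^{-1/3}$ in the fraction has probability $\exp(-\Omega(v^{4/3}))$. There are only $2^{qv}$ choices of the sets.

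(b) Each step picks a given $q$-set with conditional probability $O(v^{-q})$. Hence, for a constant $C$,
$$\Pr(g\text{ given distinct }q\text{-sets lie in }\mathcal P)\le(Cv^{2-q})^g. \tag{9}$$
Choose $\xi>0$ with $(1-\gamma)(\sigma-1-\xi q)\ge1$, and define $\zeta$ by $(1+\xi)(1-\zeta)=1+\xi/2$. Let $1\le|A|=a\le R$ and $\lambda=(v/a)^{1+\xi}$. Expanding the product over blocks and using (9) gives
$$\mathbb E\lambda^{a-\delta(A)}\le\exp\Big(C\sum_{\sigma<j\le q}v^2(a/v)^j\lambda^{j-\sigma}\Big)\le\exp(Cqa),$$
because each summand is at most $av(a/v)^{\sigma-1-\xi q}\le a$. By Markov's inequality and a union bound, (b) fails with probability at most
$$\sum_{1\le a\le R}\big(\exp(Cq+1)\,(a/v)^{\xi/2}\big)^a=o(1).$$

(c) Only $O(v^3)$ pairs intersect. For disjoint $B,B'\in\mathcal P$, any other block meets $B\cup B'$ in at most $2<\sigma$ points, so $\delta(B\cup B')=2\sigma$. If the union is not closed, then by (b) it has a proper superset $A$ with $\delta(A)\le2\sigma$ and $|A|\le2\sigma/\zeta$. The number $g$ of blocks of $\mathcal P$ meeting $A$ in more than $\sigma$ points is then at least $3$.

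Let $j_1,\dots,j_g$ be the sizes of these intersections. There are boundedly many patterns $(|A|,j_1,\dots,j_g)$. By (9), the expected number of sets with a given pattern is
$$O\big(v^{|A|+\sum_l(2-j_l)}\big)=O\big(v^{\delta(A)-g(\sigma-2)}\big)=O(v^{6-\sigma})=o(n^2).$$
Each such set contains boundedly many pairs of blocks, so Markov's inequality finishes the proof. ∎

## 6 Lower bounds on the RLT level

Take a system from Lemma 8 and a $\tau$-model whose common law $\mu$ has finite support $\Omega$. Let $D$ be the density of $(X_1,\dots,X_q)$ with respect to $\mu^q$. For $X\in\Omega^v$, put
$$D_B=D\big((X_i)_{i\in B}\big),\qquad P_A=\prod_{B\in\mathcal P,\ B\subseteq A}D_B.$$
Write $\mathbb E_\mu$ for expectation under $\mu^v$. Let $\mathcal F_d(A)$ be the span of the functions that depend on at most $d$ points of $A$, and let $\mathcal F_d=\mathcal F_d([v])$.

The next lemma is a version of the main construction of [16], whose orthogonalization argument goes back to [2]. We give a proof because we need nonuniform marginals and exact local laws.

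**Lemma 9.** *There is a linear functional $\tilde{\mathbb E}$ on $\mathcal F_{\lfloor\zeta R/2\rfloor}$, with $\tilde{\mathbb E}1=1$, such that:*

*(a) if $g$ depends only on $S$, where $|S|\le\zeta R/2$, then $S$ has a closed superset, and $\tilde{\mathbb E}g=\mathbb E_\mu[gP_A]$ for every closed $A\supseteq S$;*

*(b) $\tilde{\mathbb E}p^2\ge0$ for all $p\in\mathcal F_d$ with $d\le\zeta^2R/4$.*

*Proof.* Let $|S|\le\zeta R/2$. Among the supersets of $S$ of size at most $R$, let $\bar S$ be a largest minimizer of $\delta$. Then $\zeta|\bar S|\le\delta(\bar S)\le|S|$, so $\bar S$ is closed. If $A\supseteq S$ is closed, then
$$\delta(A\cup\bar S)\le\delta(A)+\delta(\bar S)-\delta(A\cap\bar S)\le\delta(A),$$
which forces $\bar S\subseteq A$. Thus $\bar S$ is the smallest closed superset of $S$.

A block of $\mathcal P$ that is not contained in a closed set meets it in fewer than $\sigma$ points. Otherwise, adding another point of the block would not increase $\delta$.

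*Claim.* Let $A\subseteq A'$ be closed, and let $g$ depend only on $T\subseteq A'$. Then
$$g^A:=\mathbb E_\mu\Big[g\prod_{B\in\mathcal P,\ B\subseteq A',\ B\not\subseteq A}D_B\ \Big|\ (X_i)_{i\in A}\Big]$$
equals $g$ if $T\subseteq A$, and lies in $\mathcal F_{|T|-1}(A)$ otherwise.

To see this, expand each $D_B$ as $1$ plus components of order at least $2\sigma$. The term that takes $1$ from every factor has the stated form. Any other term takes components on sets $U_B\subseteq B$ from a nonempty family of blocks. Put $W=\bigcup U_B\setminus A$ and $Z=\bigcup U_B\cap A$. These blocks contribute nothing to $\delta(A)$, and $W\ne\emptyset$. Hence
$$0<\delta(A\cup W)-\delta(A)\le|W|-\sum_B(|U_B|-\sigma)\le|W|-\frac12\sum_B|U_B|.$$
The term vanishes unless every point of $W\setminus T$ lies in at least two sets $U_B$. In that case $\sum_B|U_B|\ge2|W|-|T\setminus A|+|Z|$, and so $|Z|<|T\setminus A|$. This is impossible if $T\subseteq A$. Otherwise the term depends only on $Z\cup(T\cap A)$, which has fewer than $|T|$ points. The claim follows.

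By the claim, $\mathbb E_\mu[gP_A]=\mathbb E_\mu[gP_{\bar S}]$ in (a), so this value does not depend on $A$. Define $\tilde{\mathbb E}$ by this formula on each orthogonal component, and extend it linearly. This gives (a). The empty set is closed, so $\tilde{\mathbb E}1=1$.

We prove (b) by induction on $d$, the case $d=0$ being clear. Let $\phi$ depend on a set $S$ of size $d$, and put $A=\bar S$. Subtract from $\phi$ an orthogonal projection onto $\mathcal F_{d-1}(A)$, with respect to the probability law $P_A\mu^v$. Call the result $\phi^\circ$.

Let $g$ depend on $T$, where $|T|\le d$. Then $|A\cup T|\le2d/\zeta\le\zeta R/2$, and
$$\tilde{\mathbb E}[\phi^\circ g]=\mathbb E_\mu[\phi^\circ g^AP_A].$$
By the claim, this is zero unless $|T|=d$ and $T\subseteq\bar S$. In particular, $\phi^\circ$ is $\tilde{\mathbb E}$-orthogonal to $\mathcal F_{d-1}$. For $|T|=d$, it follows that $\tilde{\mathbb E}[\phi^\circ g^\circ]=0$ unless $T\subseteq\bar S$ and, symmetrically, $S\subseteq\bar T$. These inclusions imply $\bar S=\bar T$.

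Grouping terms by their closures, we may therefore write any $p\in\mathcal F_d$ as a $\tilde{\mathbb E}$-orthogonal sum $p_0+\sum_Ap_A$. Here $p_0\in\mathcal F_{d-1}$, and $p_A$ depends only on a closed set $A$ with $|A|\le d/\zeta$. Now $\tilde{\mathbb E}p_0^2\ge0$ by induction, and $\tilde{\mathbb E}p_A^2\ge0$ by (a). ∎

It remains to satisfy the assignment constraints exactly. We enforce them within groups of bounded size, in the spirit of [17].

**Lemma 10.** *Let $4\le\tau<q$, $\alpha<\frac12-\frac1{\tau-1}$ and $\varepsilon>0$. For all large $v\equiv1\pmod{kq(q-1)}$, some $S(2,q,v)$ has a Steiner graph with*
$$\mathrm{opt}\ge(c_q-\varepsilon)N,\qquad \mathrm{sos}_t\le(c_\tau+\varepsilon)N\quad(t\le n^\alpha).$$

*Proof.* Apply Lemma 8 with $\gamma>2\alpha$ and small $\eta$. Note that $k$ divides $n$.

Given a $k$-section $Y$, round the vectors $a_i$ of Lemma 4 to a fixed finite $\eta$-net of $\Delta$. This gives a labelling $X$ with $\mathrm{cost}(X,Y)\le\mathrm{cut}(Y)/N+\eta$. For a uniform block $B$, the colour $Y_B$ is uniform. By Lemma 8(a), the labels on $B$ are within total variation distance $\eta+o(1)$ of $q$ independent samples from the empirical law of $X$. Coupling them with such samples gives a $q$-model. Hence $c_q\le\mathrm{cut}(Y)/N+3\eta+o(1)$, which proves the first inequality.

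For the second, round an optimal $\tau$-model to one with finite support and cost at most $c_\tau+\eta$, and apply Lemma 9. We make two random choices.

- For each block $B$, independently choose a map $F_B$ from $\Omega^q$ to the colours, such that $F_B(z)$ has the law of $Y$ given $X=z$ in the model. (The choice is arbitrary on null events.) Put $Y_B=F_B((X_i)_{i\in B})$.
- Let $M\ge1/\eta$ be a fixed multiple of $k$. Partition the blocks uniformly at random into groups of size $M$, except for one group of size between $M$ and $2M$. All group sizes are multiples of $k$.

By Lemmas 8(c) and 9(a), at least a fraction $1-3\eta$ of the pairs of blocks carry two independent copies of the model. Here and below, expectations combine $\tilde{\mathbb E}$ with the random choices. It follows that $\mathrm{cost}(X,Y)$ has expectation at most $c_\tau+7\eta$. Also, for the mean colour $\bar Y$ of a group, $\|\bar Y-\bar e\|^2$ has expectation at most $1/M+3\eta\le4\eta$.

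In each group, recolour as few blocks as possible, by a fixed rule, so that all colours occur equally often. Call the result $Y'$. The fraction recoloured in a group is $\frac12\|\bar Y-\bar e\|_1$. On functions of a single group, $\tilde{\mathbb E}$ is a genuine expectation, so this fraction has expectation at most $\sqrt{k\eta}$. We may thus fix the random choices so that
$$\tilde{\mathbb E}\,\mathrm{cost}(X,Y')\le c_\tau+7\eta+2\sqrt{k\eta}.$$

Give each group its own positions, equally many of each colour. Assign its blocks to these positions according to $Y'$, by a fixed rule. For every $X\in\Omega^v$ this defines a permutation matrix $x(X)$, and each entry depends on at most $2Mq$ points.

Put $L(p)=\tilde{\mathbb E}\,p(x(X))$. The equality constraints hold identically. For a monomial $z$, the polynomials $zp^2$ and $(zp)^2$ agree on permutation matrices. By Lemma 9(b), $L$ is therefore feasible for $\mathrm{sos}_t$ if $2Mq(t+1)\le\zeta^2R/4$. This holds for $t\le n^\alpha$ and large $v$.

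Finally, by Lemma 4, $\mathrm{cost}(X,Y')-\mathrm{cut}(Y')/N$ is a sum of squares of elements of $\mathcal F_{2Mq}$. Hence $L(f)/N\le\tilde{\mathbb E}\,\mathrm{cost}(X,Y')$, which is at most $c_\tau+\varepsilon$ for small $\eta$. ∎

We can now state the two lower bounds.

**Theorem 11.** *Let $k\ge2$, and let $q$ be an integer such that $w=\lfloor q/k\rfloor$ satisfies $w\ge5$ and $w>\ln k$. There is an $\varepsilon=\varepsilon(k,q)>0$ with the following property. For every*
$$\alpha<\frac12-\frac1{w-2},$$
*there are infinitely many primitive strongly regular graphs with smallest eigenvalue $-q$ on which*
$$\mathrm{sdp}_t\le\mathrm{sos}_t\le(1-\varepsilon)\,\mathrm{opt}\qquad\text{for all }t\le n^\alpha.$$
*In particular, every $\alpha<1/2$ is covered by a suitable $q$.*

*Proof.* Take $\tau=w-1$. Then $c_\tau<c_q$ by Lemma 6. Apply Lemma 10 with error $(c_q-c_\tau)/3$. As $\mathrm{opt}\le N$, this number also serves as $\varepsilon$. ∎

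**Theorem 12.** *Let $k=2$, let $q\ge64$ be a power of $4$, and let $\alpha<1/4$. There are infinitely many primitive strongly regular graphs with smallest eigenvalue $-q$ on which $\mathrm{opt}\ge(1+\frac1{6q})\,\mathrm{sdp}_1$, but*
$$\mathrm{sos}_t-\mathrm{sdp}_1\le\frac{24}q\,(\mathrm{opt}-\mathrm{sdp}_1)\qquad\text{for all }t\le n^\alpha.$$

*Proof.* For large $v$ we have $n/2>\kappa$, so (3) gives $\mathrm{sdp}_1/N\to\frac12(1-1/q)$. Apply Lemma 10 with $\tau=5$, together with Lemma 7. Up to arbitrarily small errors,
$$\frac{\mathrm{opt}-\mathrm{sdp}_1}N\ge\frac{3-2\sqrt2}{2q},\qquad \frac{\mathrm{sos}_t-\mathrm{sdp}_1}N\le\frac2{q^2}.$$
Both assertions follow from $3-2\sqrt2>1/6$. ∎

## 7 Upper bounds on the RLT level

Since $\mathrm{rlt}_n=\mathrm{opt}$, finitely many graphs can always be absorbed into the constants below.

### 7.1 Results for Steiner graphs

We combine correlation rounding [3, 20] with the sampling argument that Katz and Trevisan [13] used for locally decodable codes.

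**Lemma 13.** *For all $k,q\ge2$ and $\varepsilon>0$ there is a $C$ such that $\mathrm{rlt}_t\ge\mathrm{opt}-\varepsilon N$ for every $S(2,q,v)$ and $t\ge Cv^{1-1/(q-1)}$.*

*Proof.* Consider the local distributions of an optimal $L$. Fix a small $\eta>0$, and let $m=\lceil1/\eta\rceil$. For each point $i$, sample $m$ blocks through $i$ independently, and let $X_i$ be their mean colour. Expanding the squares shows that the average of $\mathbb E\,\mathrm{cost}(X,Y)$ over the samples is $(1+1/m)\,\mathrm{rlt}_t/N$. Fix samples with
$$\mathbb E\,\mathrm{cost}(X,Y)\le\mathrm{rlt}_t/N+\eta.$$
Each $X_i$ takes at most $(m+1)^k$ values.

Put $p=\rho^{-1/(q-1)}$ and $\ell=\min\{v,\lceil8pv\rceil\}$. For fixed $i$, the $\rho$ sets $B\setminus\{i\}$ with $B\ni i$ are disjoint. A set that includes each point independently with probability $p$ contains one of them with probability $1-(1-1/\rho)^\rho>5/8$. Its size exceeds $\ell$ with probability at most $1/8$. Hence a uniform $\ell$-set contains one of them with probability at least $1/2$. By symmetry, a uniform choice among those it contains gives a uniform block through $i$.

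Let $j_0=\lceil qk\ln(m+1)/\eta^2\rceil$. For a suitable $C$ we have $t\ge m(j_0\ell+q)$, so all the joint distributions below exist. Let $S_j$ be the union of $j$ independent uniform $\ell$-sets. Let $h_j$ be the conditional entropy $H(X_i\mid X_{S_j})$, averaged over $i$ and $S_j$.

Since $0\le h_j\le k\ln(m+1)$, some $j<j_0$ has $h_j-h_{j+1}\le\eta^2/q$. By the sampling estimate, $h_j-h_{j+1}$ is at least half the average of the mutual information $I(X_i;X_{B\setminus\{i\}}\mid X_{S_j})$ over $S_j$ and incident pairs $(i,B)$. We may therefore fix a set $S$ with
$$\frac1n\sum_B\sum_{i\in B}I(X_i;X_{B\setminus\{i\}}\mid X_S)\le2\eta^2. \tag{10}$$

Now sample $X_S$. Next, sample labels $X'_i$ independently from the laws of the $X_i$ given $X_S$. Finally, sample colours $Y'_B$ independently from the laws of the $Y_B$ given $X_S$ and $X_B=X'_B$, with an arbitrary choice on null events.

By the chain rule, the inner sum in (10) bounds the relative entropy of $(X_S,X_B)$ with respect to $(X_S,X'_B)$. By Pinsker's inequality, $(X_S,X_B,Y_B)$ and $(X_S,X'_B,Y'_B)$ have total variation distance at most $\eta$ on average over $B$. Thus $\mathbb E\,\mathrm{cost}(X',Y')\le\mathrm{rlt}_t/N+3\eta$.

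Let $\bar Y'$ be the mean of all the $Y'_B$. By (1) and the same estimate, $\mathbb E\|\mathbb E[\bar Y'\mid X_S]-\bar e\|_1\le2\eta$. Given $X_S$, disjoint blocks receive independent colours, so each coordinate of $\bar Y'$ has conditional variance $O(1/v)$. Recolouring an expected fraction of at most $\eta+o(1)$ of the blocks therefore yields a $k$-section. By Lemma 4, $\mathrm{opt}/N\le\mathrm{rlt}_t/N+5\eta+o(1)$. ∎

**Lemma 14.** *If the Steiner graph in Lemma 13 is edge-transitive, the conclusion holds for all $t\ge C(k,q,\varepsilon)$.*

*Proof.* Consider a clique of blocks with no common point. Each point lies in at most $q$ of its blocks, so it has at most $q^2$ blocks. For large $v$, the maximum cliques thus correspond to the points, and the automorphism group $\Gamma$ of the graph acts on the Steiner system.

The group $\Gamma$ is transitive on unordered pairs of intersecting blocks, and hence on flags. Moreover, for large $v$,
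$$|\Gamma|\ge|E|=v\binom\rho2>v^2\log_2v,$$
which excludes $\Gamma\le A\Gamma L(1,v)$. By Theorem 3, the system belongs to one of the sequences $\mathcal D_d=PG(d,q-1)$, $\mathcal D_d=AG(d,q)$ or, for $q=2$, $\mathcal D_d=K_d$.

Fix one sequence. Call two blocks *skew* if they are disjoint and, in the affine case, not parallel. The automorphisms of $\mathcal D_d$ are transitive on intersecting pairs and on skew pairs. The fraction of ordered pairs that are not skew tends to zero as $d\to\infty$.

Let $\theta_d$ be the least normalized cut of a colouring of $\mathcal D_d$ whose class sizes differ by at most one. Fix a small $\eta$, and choose $d_0$ such that:

- $\theta_{d_0}\ge\limsup_d\theta_d-\eta$;
- $\mathcal D_{d_0}$ has $n_0\ge k/\eta$ blocks;
- the fraction of non-skew pairs is at most $\eta^2$ for all $d\ge d_0$.

Let $d\ge d_0$ and $t\ge n_0$. Choose a uniform subspace $\mathcal D_{d_0}$ of $\mathcal D_d$ (a subset, if $q=2$), and colour it by the local distribution of an optimal $L$. Each edge is equally likely to lie in this subspace, and $|E|/N=1-1/\rho$ increases with $d$. So the expected normalized cut is at most $\mathrm{rlt}_t/N$.

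By (1), $\mathbb E\langle Y_B-\bar e,Y_{B'}-\bar e\rangle$ averages to zero over all ordered pairs, and hence to at most $2\eta^2$ over skew pairs. The mean colour $\bar Y$ of the subspace thus satisfies $\mathbb E\|\bar Y-\bar e\|^2\le3\eta^2$. Recolouring an expected fraction $O_k(\eta)$ of its blocks balances it.

Hence $\theta_{d_0}\le\mathrm{rlt}_t/N+O_k(\eta)$. For large $d$ we also have $\mathrm{opt}/N=\theta_d\le\theta_{d_0}+2\eta$, and the lemma follows. ∎

### 7.2 Results for all primitive strongly regular graphs

**Theorem 15.** *Let $k\ge2$ and $0<\varepsilon<1$. A primitive strongly regular graph on $n$ vertices satisfies $\mathrm{sdp}_t\ge(1-\varepsilon)\,\mathrm{opt}$ in each of the following cases:*

*(i) its smallest eigenvalue is at least $-q$, for an integer $q\ge2$, and $t\ge C(k,q,\varepsilon)\,n^{\frac12-\frac1{2q-2}}$;*

*(ii) $t\ge C(k,\varepsilon)\,n^{\frac12-\frac\varepsilon4}$;*

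*(iii) it is edge-transitive and $t\ge C(k,\varepsilon)$.*

*Proof.* (i) By Theorem 1, we need only consider Steiner graphs and Latin square graphs. For Steiner graphs, use Lemma 13 with error $\varepsilon/4$, together with (3) and $v\le q\sqrt n$.

A Latin square graph with $g\le q$ parallel classes has $n=w^2$, $\kappa=g(w-1)$ and $r=w-g$. It splits into $w$ cliques of size $w$, and each vertex has $g-1$ neighbours in every other one of these cliques. List the vertices clique by clique, and divide the list into $k$ equal parts.

At most $\binom k2(w/k)^2w(g-1)=\mathrm{eig}$ cut edges join two undivided cliques. The fewer than $k$ divided cliques meet $O(w^2)$ edges. Thus $\mathrm{opt}\le(1+O(1/w))\,\mathrm{eig}$, and level one suffices for large $w$.

(ii) If $r\le\varepsilon\kappa/2$ and $n\ge2/\varepsilon$, then level one suffices by (2). If $r>\varepsilon\kappa/2$, then $|s|<\kappa/r<2/\varepsilon$. Apply (i) with $q=\lceil2/\varepsilon\rceil$, noting that $1/(2q-2)>\varepsilon/4$.

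(iii) Repeat the argument with Lemma 14 in place of Lemma 13. ∎

For fixed $k$ and large $q$, Theorems 11 and 15 together show that the worst-case level needed for arbitrarily small relative error, on primitive strongly regular graphs with smallest eigenvalue $-q$, is $n^{1/2-\Theta(1/q)}$. We do not know the constant in this exponent.
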